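\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hatm}{\widehat{m}}
\newcommand{\tolaw}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf A short proof of the consistency theorems\\ for time series model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Kengne (2022) gave conditions on the penalty under which model selection by a general penalized contrast is, or fails to be, weakly or strongly consistent. We derive these four statements from one pathwise inequality: up to constants, overfitting lowers the contrast by $n$ times the sum of the squared superfluous coefficients. It then suffices to apply the scalar central limit theorem and law of the iterated logarithm to each such coefficient. The argument also removes the proportionality assumption from the result on the failure of strong consistency.

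\section{Introduction}\label{sec_intro}

A penalized criterion recovers the true model of a time series only if the penalty outweighs the improvement in fit that useless parameters bring by chance. How large the penalty must be is a classical question. Kengne (2022) treated it for a general contrast, and this note gives a simpler proof of his two main theorems.

\medskip

We observe $Y_1,\ldots,Y_n$ from a time series $Y=\{Y_t,\ t\in\Z\}$ whose true parameter $\theta^*$ lies in a compact set $\Theta\subset\R^d$. The setting is as follows:
\begin{itemize}
\item a model is a set $m\subseteq\{1,\ldots,d\}$, with dimension $|m|$, and $\M$ is the family of competing models;
\item the parameter space of $m$ is $\Theta(m)=\Theta\cap\R^m$, where $\R^m=\{\theta\in\R^d:\theta_j=0\text{ for } j\notin m\}$;
\item $\M$ contains the true model $m^*$, meaning that, for $m\in\M$, $\theta^*\in\Theta(m)$ if and only if $m\supseteq m^*$.
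\end{itemize}
Let $\hPhi_n(\theta)=\sum_{t=1}^n\widehat\varphi_t(\theta)$ be a contrast computed from the data, and let $\hth(m)=(\hth_j(m))_j$ minimize it on $\Theta(m)$. Given numbers $\kappa_n\ge0$ with $\kappa_n=o(n)$, the selected model $\hatm$ minimizes
\begin{equation}\label{crit}
\hC(m)=\hPhi_n\big(\hth(m)\big)+\kappa_n|m|,\qquad m\in\M .
\end{equation}
Ties are broken in any measurable way. The procedure is weakly consistent if $P(\hatm=m^*)\to1$, and strongly consistent if, almost surely (a.s.), $\hatm=m^*$ for all large $n$.

\medskip

For autoregressions, Shibata (1976) showed that the AIC is inconsistent, and Hannan and Quinn (1979) found the critical rate $\log\log n$. Sufficient conditions for general, possibly misspecified, likelihoods are due to Nishii (1988) and Sin and White (1996). Gassiat and van Handel (2013) proved by empirical process methods that $\log\log n$ is minimal for a wide class of i.i.d.\ models. For causal time series, see Kengne (2021) and Bardet {\it et al.} (2021).

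In all these results, the delicate quantity is the gain of an overfitted model $m\supsetneq m^*$,
\[
D_n(m)=\hPhi_n\big(\hth(m^*)\big)-\hPhi_n\big(\hth(m)\big).
\]
The usual method expands each of the two minima as a quadratic form and subtracts. An upper bound follows easily, but a lower bound has to exclude cancellation. For this, Kengne (2022) uses the joint limit law of the two estimators, the weighted chi-square limit of Vuong (1989) and Sylvester's law of inertia. The almost sure statement needs a separate argument and an extra assumption.

\medskip

We use a single expansion, centered at $\hth(m)$, so that there is nothing to subtract.
\begin{itemize}
\item[(i)] The gain $D_n(m)$ lies between two positive multiples of $n\sum_{j\in m\setminus m^*}\hth_j(m)^2$. Both consistency results and both inconsistency results follow from this inequality.
\item[(ii)] No joint limit law and no limit law of $D_n(m)$ is needed. About $\hth(m^*)$, we only use that it converges to $\theta^*$.
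\item[(iii)] The conclusions are slightly stronger. When overfitting is possible, $\kappa_n\to\infty$ is necessary and sufficient for weak consistency. Below a multiple of $\log\log n$, strong consistency fails with probability one, without the extra assumption.
\end{itemize}
The ideas behind (i) are old. It is a crude pathwise form of the equivalence between the likelihood ratio statistic and the statistic of Wald (1943). Its closest ancestor in model selection is the proof of Hannan and Quinn (1979), where the recursion $\widehat\sigma_k^2=(1-\widehat\rho_k^{\,2})\widehat\sigma_{k-1}^2$ for the residual variances expresses the gain through the last fitted coefficient $\widehat\rho_k$. Inequality (i) replaces that identity, which is special to autoregressions. Selection rules built directly on the estimated coefficients appear in Bauer {\it et al.} (1988) and Jirak (2012).

Section \ref{sec_res} states the assumptions and the theorems. Section \ref{sec_app} gives an example and compares our results with the original ones. The proofs are in Section \ref{sec_proofs}.

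\section{Assumptions and asymptotic results}\label{sec_res}

\subsection{Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, and $\|g\|_K=\sup_{\theta\in K}\|g(\theta)\|$. Within a model $m$, the gradient $\nabla$ and the Hessian $\nabla^2$ refer to the coordinates $(\theta_j)_{j\in m}$. The following assumptions are those of Kengne (2022), less a few conditions that we do not need. They are imposed for every $m\in\M$.

\begin{enumerate}
\item[(\textbf{A1}):] $Y$ is stationary and ergodic.

\item[(\textbf{A2}):] Each $\widehat\varphi_t$ is continuous on $\Theta(m)$. There are random functions $(\varphi_t)_{t\in\Z}$ on $\Theta$, the same for all models, which form a stationary ergodic sequence of continuous functions on $\Theta(m)$, with
\begin{equation}\label{app0}
\E\|\varphi_0\|_{\Theta(m)}<\infty,\qquad \frac1n\sum_{t=1}^n\|\widehat\varphi_t-\varphi_t\|_{\Theta(m)}\to0\quad\text{a.s.}
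\end{equation}
The point $\theta^*$ is the only minimizer of $\phi(\theta)=\E\varphi_0(\theta)$ on $\Theta$.

\item[(\textbf{A3}):] The functions $\widehat\varphi_t$ and $\varphi_t$ are of class $C^1$ on $\Theta(m)$, and one of the following holds:
\begin{align}
\sum_{t=1}^n\|\nabla\widehat\varphi_t-\nabla\varphi_t\|_{\Theta(m)}&=o_P(\sqrt n),\label{appP}\\
\sum_{t=1}^n\|\nabla\widehat\varphi_t-\nabla\varphi_t\|_{\Theta(m)}&=o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}\label{appAS}
\end{align}
For $m\supseteq m^*$, the vectors $\nabla\varphi_t(\theta^*)$ are stationary, ergodic and square integrable martingale differences, and their covariance matrix $G(m)$ is positive definite.

\item[(\textbf{A4}):] The functions $\widehat\varphi_t$ and $\varphi_t$ are of class $C^2$ on $\Theta(m)$. With $H_n=n^{-1}\nabla^2\hPhi_n$ and $H=\E\nabla^2\varphi_0$,
\begin{equation}\label{hess}
\|H_n-H\|_{\Theta(m)}\to0\quad\text{a.s.}
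\end{equation}
For $m\supseteq m^*$, the matrix $F(m)=H(\theta^*)$ is invertible.
\end{enumerate}

\begin{rmrk}
We have made explicit two conventions that Kengne (2022) uses in the proof of his Theorem 2.2. First, $\theta^*\notin\Theta(m)$ when $m\not\supseteq m^*$. Second, $(\varphi_t)$ is stationary and ergodic as a sequence of functions, so that the uniform law of large numbers applies.
\end{rmrk}

\subsection{Asymptotic results}

Let $\M_+=\{m\in\M: m\supsetneq m^*\}$ be the set of overfitted models. The next two theorems contain Theorems 2.2 and 2.3 of Kengne (2022). The first concerns weak consistency.

\begin{thm}\label{th1}
Suppose that $\theta^*$ is interior to $\Theta$ and that (\textbf{A1})--(\textbf{A4}) hold with \eqref{appP}.
\begin{enumerate}
\item If $\kappa_n\to\infty$, or if $\M_+=\emptyset$, then $P(\hatm=m^*)\to1$.
\item If $\M_+\ne\emptyset$, then $\limsup P(\hatm=m^*)<1$ along every subsequence on which $\kappa_n$ is bounded. In particular, weak consistency fails when $\liminf_{n}\kappa_n<\infty$.
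\end{enumerate}
\end{thm}

The second concerns strong consistency.

\begin{thm}\label{th2}
Suppose that $\theta^*$ is interior to $\Theta$ and that (\textbf{A1})--(\textbf{A4}) hold with \eqref{appAS}. There are constants $c_1,c_2>0$, not depending on $(\kappa_n)$, with the following properties.
\begin{enumerate}
\item If $\liminf_n(\kappa_n/\log\log n)>c_1$, or if $\M_+=\emptyset$, then a.s.\ $\hatm=m^*$ for all large $n$.
\item If $\limsup_n(\kappa_n/\log\log n)<c_2$ and $\M_+\neq\emptyset$, then a.s.\ $\hatm\ne m^*$ for infinitely many $n$.
\end{enumerate}
\end{thm}

The original version of part 2 also assumes that $G(m)=\vartheta F(m)$ for some $\vartheta>0$ and all $m\supseteq m^*$.

When $\M_+\ne\emptyset$, the proof gives explicit constants, which need not be optimal. Put
\[
\sigma_{m,j}^2=\big(F(m)^{-1}G(m)F(m)^{-1}\big)_{jj}>0,\qquad
\sigma^2=\max_{m\in\M_+}\ \max_{j\in m\setminus m^*}\sigma_{m,j}^2 .
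\]
Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest among the eigenvalues of the matrices $F(m)$, $m\in\M_+$. Then one may take
\begin{equation}\label{const}
c_1=\lambda_+\sigma^2,\qquad c_2=\lambda_-\sigma^2/d .
\end{equation}

\section{Application to a first order autoregression}\label{sec_app}

Since no assumption has been added, the applications to causal models with covariates and to count series in Kengne (2022, Sections 3 and 4) are unchanged. We only give a small example, which the proofs do not use.

Let the $Y_t$ be i.i.d.\ $\mathcal N(0,\vartheta)$, and choose between white noise and an AR(1) by least squares. Thus $\Theta=[-1,1]$, $\theta^*=0$, $\M=\{\emptyset,\{1\}\}$ and $\varphi_t(\theta)=\frac12(Y_t-\theta Y_{t-1})^2$. The function $\widehat\varphi_t$ is the same with $Y_0$ replaced by $0$, so it differs from $\varphi_t$ only for $t=1$. We have
\[
\phi(\theta)=\tfrac12\vartheta(1+\theta^2),\qquad \nabla\varphi_t(0)=-Y_tY_{t-1},\qquad \nabla^2\varphi_t=Y_{t-1}^2 .
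\]
Hence (\textbf{A1})--(\textbf{A4}) hold, with both \eqref{appP} and \eqref{appAS}, and $F(\{1\})=\vartheta$, $G(\{1\})=\vartheta^2$. Here \eqref{const} gives the exact threshold, $c_1=c_2=\vartheta$.

\begin{rmrk}
Our argument bypasses two steps of the original proofs that do not hold as written.
\begin{enumerate}
\item For the failure of weak consistency, the joint limit covariance of $\hth(m^*)$ and $\hth(m)$ is taken to be positive definite. This matrix has size $|m^*|+|m|$ but rank $|m|$, because the score of $m^*$ is a subvector of the score of $m$.
\item For the failure of strong consistency, $D_n(m)/\log\log n$ is said to converge a.s.\ to a positive constant, which leads to $c_2=1/\vartheta$. In the example above, this ratio tends to $0$ in probability, and the value $1/\vartheta$ is too large when $\vartheta<1$. The theorem itself asserts only the existence of $c_2$, and is correct.
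\end{enumerate}
\end{rmrk}

\section{Proofs of the main results}\label{sec_proofs}

We rely on the following classical facts, all of which the original proof also uses.
\begin{itemize}
\item \emph{Uniform ergodic theorem} (Ranga Rao (1962)). If $(g_t)$ is a stationary ergodic sequence of random continuous functions on a compact set $K\subset\R^d$ and $\E\|g_0\|_K<\infty$, then $\|n^{-1}\sum_{t=1}^n g_t-\E g_0\|_K\to0$ a.s.
\item \emph{Central limit theorem and law of the iterated logarithm} (Billingsley (1961), Stout (1970)). If $(\xi_t)$ are real, stationary, ergodic martingale differences with variance $s^2\in(0,\infty)$, then
\begin{equation}\label{mart}
\frac1{\sqrt n}\sum_{t=1}^n\xi_t\tolaw\mathcal N(0,s^2),\qquad
\limsup_{n\to\infty}\frac{\big(\sum_{t=1}^n\xi_t\big)^2}{n\log\log n}=2s^2\quad\text{a.s.}
\end{equation}
\end{itemize}

\subsection{Two lemmas}

When $\M_+\neq\emptyset$, set
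\[
T_n=\max_{m\in\M_+}\ \max_{j\in m\setminus m^*}\ n\,\hth_j(m)^2 .
\]
The first lemma reduces the selection problem to a comparison of $T_n$ with $\kappa_n$.

\begin{lem}\label{lem1}
Suppose that $\theta^*$ is interior to $\Theta$ and that (\textbf{A2}) and (\textbf{A4}) hold. If $\M_+=\emptyset$, then a.s.\ $\hatm=m^*$ for all large $n$. Otherwise $\lambda_->0$, and for any $a\in(0,\lambda_-/2)$ and $b>\lambda_+/2$ we have, a.s.\ for all large $n$,
\begin{equation}\label{key}
b\,T_n<\kappa_n\quad\Longrightarrow\quad\hatm=m^*\quad\Longrightarrow\quad a\,T_n\le d\,\kappa_n .
\end{equation}
\end{lem}

\noindent{\bf Proof.} By \eqref{app0} and the uniform ergodic theorem, a.s.\ $\hPhi_n/n\to\phi$ uniformly on each $\Theta(m)$. Fix an outcome for which this and \eqref{hess} hold. As uniform limits, $\phi$ and $H$ are continuous on $\Theta(m)$.

\smallskip
(i) Since $\kappa_n=o(n)$, we have $\hC(m)/n\to\min_{\Theta(m)}\phi$. This limit equals $\phi(\theta^*)$ if $m\supseteq m^*$ and is strictly larger otherwise. So $\hatm\supseteq m^*$ for large $n$, which settles the case $\M_+=\emptyset$. Moreover, if $m\supseteq m^*$, every limit point of $\hth(m)$ minimizes $\phi$ on the compact set $\Theta(m)$, and therefore $\hth(m)\to\theta^*$.

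\smallskip
(ii) Let $m\in\M_+$. For large $n$, the minimizer $\hth(m)$ is interior to $\Theta(m)$ in $\R^m$. Hence $\nabla\hPhi_n(\hth(m))=0$ and $H_n(\hth(m))$ is positive semidefinite. Its limit $F(m)$ is invertible, and so is positive definite. Thus $\lambda_->0$.

Take a closed ball $B\subseteq\Theta(m)$ of $\R^m$, centered at $\theta^*$, on which the eigenvalues of $H$ stay in $(2a,2b)$. For large $n$ the same is true of $H_n$, and $B$ contains $\hth(m)$ and $\hth(m^*)$. Taylor's formula at $\hth(m)$ then gives
\[
a\,n\|\theta-\hth(m)\|^2\ \le\ \hPhi_n(\theta)-\hPhi_n\big(\hth(m)\big)\ \le\ b\,n\|\theta-\hth(m)\|^2,\qquad\theta\in B .
\]
Minimize the three terms over $\theta\in B\cap\R^{m^*}$. The middle one is smallest at $\hth(m^*)$. The outer ones are smallest at the orthogonal projection of $\hth(m)$ on $\R^{m^*}$, which lies in $B$ because $\theta^*\in\R^{m^*}$. We obtain
\begin{equation}\label{sandwich}
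a\sum_{j\in m\setminus m^*}n\,\hth_j(m)^2\ \le\ D_n(m)\ \le\ b\sum_{j\in m\setminus m^*}n\,\hth_j(m)^2 .
\end{equation}

(iii) For $m\in\M_+$, \eqref{crit} gives $\hC(m^*)-\hC(m)=D_n(m)-\kappa_n|m\setminus m^*|$. If $bT_n<\kappa_n$, the upper bound in \eqref{sandwich} makes this negative for every $m\in\M_+$, so $\hatm=m^*$ by (i). If $\hatm=m^*$, then $D_n(m)\le d\kappa_n$ for every $m\in\M_+$, and the lower bound gives $aT_n\le d\kappa_n$.
\fin

The second lemma is the textbook linearization of an M-estimator, read on one coordinate.

\begin{lem}\label{lem2}
Let $m\in\M_+$ and $j\in m\setminus m^*$. Under the assumptions of Theorem \ref{th1} and of Theorem \ref{th2} respectively,
\[
\sqrt n\,\hth_j(m)\tolaw\mathcal N(0,\sigma_{m,j}^2)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{n\,\hth_j(m)^2}{\log\log n}=2\sigma_{m,j}^2\quad\text{a.s.}
\]
\end{lem}

\noindent{\bf Proof.} We saw above that, a.s., $\hth(m)\to\theta^*$ and $\nabla\hPhi_n(\hth(m))=0$ for large $n$. So, for large $n$,
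\[
-\nabla\hPhi_n(\theta^*)=n\,\overline H_n\big(\hth(m)-\theta^*\big),\qquad
\overline H_n=\int_0^1H_n\big(\theta^*+u(\hth(m)-\theta^*)\big)\,du ,
\]
and $\overline H_n\to F(m)$ a.s.\ by \eqref{hess}. In the first case, let $r_n=\sqrt n$ and read $O$ and $o$ in probability. In the second, let $r_n=\sqrt{n\log\log n}$ and read them a.s. Put $S_n=\sum_{t=1}^n\nabla\varphi_t(\theta^*)$. In both cases $\nabla\hPhi_n(\theta^*)=S_n+o(r_n)$ by (\textbf{A3}), and $S_n=O(r_n)$ by \eqref{mart} applied to each coordinate. Hence
\[
n\big(\hth(m)-\theta^*\big)=-F(m)^{-1}S_n+o(r_n).
\]
As $\theta_j^*=0$, coordinate $j$ reads $n\,\hth_j(m)=\sum_{t=1}^n\xi_t+o(r_n)$, with $\xi_t=-\big(F(m)^{-1}\nabla\varphi_t(\theta^*)\big)_j$. These are stationary ergodic martingale differences with variance $\sigma_{m,j}^2>0$, and \eqref{mart} gives both claims.
\fin

Lemma \ref{lem1} proves both theorems when $\M_+=\emptyset$. From now on $\M_+\ne\emptyset$, and $a$, $b$ are as in that lemma.

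\subsection{Proof of Theorem \ref{th1}}

The implications \eqref{key} hold a.s.\ for large $n$, hence with probability tending to one. Therefore
\[
P(bT_n<\kappa_n)-o(1)\ \le\ P(\hatm=m^*)\ \le\ P(aT_n\le d\kappa_n)+o(1).
\]

\noindent 1. By Lemma \ref{lem2}, $T_n=O_P(1)$. If $\kappa_n\to\infty$, the left-hand side tends to $1$.

\smallskip
\noindent 2. Pick $m\in\M_+$ and $j\in m\setminus m^*$, so that $T_n\ge n\,\hth_j(m)^2$. Along a subsequence on which $\kappa_n\le K$, Lemma \ref{lem2} gives
\[
\limsup P(\hatm=m^*)\le P\big(a\,\sigma_{m,j}^2Z^2\le dK\big)<1,
\]
where $Z$ is standard normal.
\fin

\subsection{Proof of Theorem \ref{th2}}

A $\limsup$ commutes with a finite maximum, so Lemma \ref{lem2} gives $\limsup_n T_n/\log\log n=2\sigma^2$ a.s.

\smallskip
\noindent 1. If $\liminf_n(\kappa_n/\log\log n)>2b\sigma^2$, then a.s.\ $bT_n<\kappa_n$ for all large $n$. By \eqref{key}, $\hatm=m^*$ for all large $n$.

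\smallskip
\noindent 2. If $\limsup_n(\kappa_n/\log\log n)<2a\sigma^2/d$, then a.s.\ $aT_n>d\kappa_n$ infinitely often. By \eqref{key}, $\hatm\ne m^*$ infinitely often.

\smallskip
\noindent Since $2a$ and $2b$ may be taken arbitrarily close to $\lambda_-$ and $\lambda_+$, the theorem holds with the constants \eqref{const}.
\fin

\end{document}
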